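# Minimax Negative Sampling for Multiple Downstream Models with Rare Events Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative sampling is usually carried out once, before storage, and the stored sample is then shared by many models. For a single correctly specified model, the results of Wang, Zhang and Wang (2021) show that $k$ negatives per positive suffice for $1+1/k$ times the full data variance. We determine how far this guarantee extends to a family of downstream models that see different features. Over all samplers, including those that read the entire data set, and over all estimators, the minimax variance ratio is exactly $1+C/k$. Here $C$ is the least mass of a weight that satisfies a two-weight Muckenhoupt condition. Let $L$ be the largest ratio of the conditional odds to the overall odds. The sharp upper bound on $C$ is $1+\frac12\log L$ for nested models, $\sqrt L$ for subsets of independent features with additive log odds, and $(1+\sqrt L)^2/4$ for arbitrary features. In the last case $C\ge L/4$ for every atomless feature distribution, so no method saves more than a factor of four over uniform sampling.

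## 1 Introduction

When positive instances are rare, it is common to keep all of them and only a small fraction of the negatives. Wang (2020) analyzed this practice for uniform sampling. Wang, Zhang and Wang (2021), called WZW below, derived optimal nonuniform probabilities for the inverse probability weighted (IPW) estimator, and improved on that estimator by a log odds correction, following Fithian and Hastie (2014) and Han et al. (2020). Their formulas have a striking consequence. If negatives are sampled in proportion to their event probability, with $k$ negatives per positive, the variance is $1+1/k$ times that of the full data estimator, however strong the features are. Uniform sampling can be worse by an arbitrarily large factor.

WZW motivate negative sampling by systems in which one stored sample feeds multiple downstream models. Their theory concerns a single model, which sees every feature that the sampler uses. The same is true of the later efficiency results of Wang and Kim (2022) and J. Wang et al. (2026), and of the minimax rates of Fu and Ning (2026) for label acquisition. Chen et al. (2023) report that a mismatch between the pilot and the downstream model is persistent in recommendation systems, and they propose an empirical remedy. Designs for finitely many parameters named in advance are available for surveys and two-phase studies (Bethel, 1989; R. Wang, Q. Wang and Miao, 2023). To our knowledge, it was not known how many negatives a whole family of downstream models requires, or whether a better sampler or estimator could preserve the ratio $1+1/k$. We answer both questions.

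- We find the exact minimax risk for every family of downstream models. The lower bound covers adaptive, stratified and balanced samplers and all estimators. It holds even when the downstream model is correctly specified. Independent sampling with IPW matches it.
- For arbitrary downstream features we solve the design problem explicitly. The optimal probability is inversely proportional to $b-r(x)$, where $r(x)$ is the odds relative to the overall odds and $b$ is a constant. It saves at most a factor of four over uniform sampling.
- For feature subsets in additive models, and for nested models, we obtain the sharp costs $\sqrt L$ and $1+\frac12\log L$. We give an example in which the cost is logarithmic in $L$, while the thresholded probabilities of WZW cost at least $L/4$ with any threshold and any estimator.

Section 2 sets up the problem. Section 3 gives the minimax theorem, and Section 4 evaluates it for the three families. Sections 5 and 6 discuss practical consequences and the example. Section 7 lists limitations. All proofs are in the appendix.

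## 2 Problem setup

The data are $N$ independent records $(x_i,v_i,y_i)$. Under a reference distribution $P_N$, the label satisfies $\Pr(y=1)=\varepsilon$, where $\varepsilon\to0$ and $n:=N\varepsilon\to\infty$. The feature vector $x$ has a fixed distribution $F$ among negatives, and a fixed density $r$ with respect to $F$ among positives. The odds given $x$ are therefore
$$e^{\alpha}r(x),\qquad e^\alpha=\varepsilon/(1-\varepsilon).$$
This is the scaling regime of WZW in its anti-causal form (their Scenario 2). We write $L=\operatorname{ess\,sup}r$.

The variable $v$ stands for stored content that the pilot does not use, such as an identifier. Under $P_N$ it is uniform on $(0,1)$ and independent of $(x,y)$. The symbol $\mathbb E$ without a subscript denotes expectation over the negative class under $P_N$, so $\mathbb Er=1$. We use the convention $0\cdot\infty=0$.

### 2.1 Downstream models see different features

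A *view* is a sub-$\sigma$-field $\mathcal G$ of $\sigma(x)$. It may be generated by a subset of the features or by the output of a feature extractor. The odds given the view are $e^\alpha r_{\mathcal G}$, where $r_{\mathcal G}=\mathbb E(r\mid\mathcal G)$.

A downstream model on $\mathcal G$ has a feature vector $z=z(x,u)\in\mathbb R^d$ that depends on $x$ only through $\mathcal G$. Here $u=J_Nv \bmod 1$ is a hash of $v$, and the positive integers $J_N$ are part of the model. The model for the odds is
$$e^\alpha r_{\mathcal G}\exp(\theta^{\mathrm T}z).\tag{1}$$
Every logistic regression on $z$ that is correct for the view has this form once its true parameter is shifted to $0$. Models with offsets are included too.

**Assumption 1.** For some $\eta>0$, $\mathbb E(r_{\mathcal G}e^{\eta\|z\|})<\infty$, and $M=\mathbb E(r_{\mathcal G}zz^{\mathrm T})$ is positive definite.

A *task* on $\mathcal G$ is a model (1) satisfying Assumption 1, together with a target $c^{\mathrm T}\theta$, where $c\ne0$. For a distribution $P$ near $P_N$, let $\theta(P)$ maximize the expected log-likelihood of (1). The benchmark is the full data asymptotic variance $c^{\mathrm T}M^{-1}c/n$, as in Theorem 1 of WZW.

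### 2.2 Negative sampling and its risk

A *sampler* is any sequence of randomized rules that read all $N$ records and select a set $\mathcal S\subset\{1,\dots,N\}$. It has *budget* $k\in(0,\infty)$ if the expected number of selected negatives under $P_N$ is at most $kn$. The sampler does not know the task.

An *estimator* knows the task and sees $\mathcal S$ and the selected records. To strengthen the lower bound, we also let it see $(x_i,y_i)$ for every $i$. Both may know $P_N$, which amounts to an ideal pilot.

The sampler of WZW is the following special case, which has budget $\mathbb Ew$.

> **Algorithm 1 (independent negative sampling with weight $w(x)\ge0$).** Keep every positive, and set $\pi_i=1$ for it. Keep each negative independently with probability $\pi_i=\min\{1,e^\alpha w(x_i)\}$.

Let $\mathcal P_N(T)$ be the set of distributions $P$ with $|dP/dP_N-1|\le T/\sqrt n$. The risk of an estimator $\hat\gamma$ is its local asymptotic mean squared error relative to the benchmark:
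$$R=\sup_{T>0}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal P_N(T)}\mathbb E_P\min\left\{T,\ \frac{n\{\hat\gamma-c^{\mathrm T}\theta(P)\}^2}{c^{\mathrm T}M^{-1}c}\right\}.\tag{2}$$
For a nonempty family $\mathfrak F$ of views, the minimax risk is
$$R^*(\mathfrak F,k)=\inf_{\text{samplers with budget }k}\ \ \sup_{\text{tasks on views in }\mathfrak F}\ \ \inf_{\text{estimators}}R.$$

## 3 Weighted estimation and its minimax optimality

For a weight $w\ge0$, define
$$\kappa(w,\mathcal G)=\operatorname{ess\,sup}\ \mathbb E(r\mid\mathcal G)\,\mathbb E(w^{-1}\mid\mathcal G),\qquad \kappa(w,\mathfrak F)=\sup_{\mathcal G\in\mathfrak F}\kappa(w,\mathcal G).$$
This is the two-weight $A_2$ characteristic of Muckenhoupt (1972), with conditional expectations in place of averages over cubes. The IPW estimator maximizes the log-likelihood of (1) over the selected records, with weights $1/\pi_i$.

**Theorem 1.** *Use Algorithm 1 with $w>0$. For every task on $\mathcal G$, the IPW estimator has $R\le1+\kappa(w,\mathcal G)$.*

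This is a variant of Theorem 2 of WZW. Our main result is its converse, which says that every sampler is at best as good as some instance of Algorithm 1. Let $\xi(u)=1$ for $u\ge1/2$ and $\xi(u)=-1$ otherwise.

**Theorem 2.** *For every sampler with budget $k$ there is a weight $w\ge0$, with $\mathbb Ew\le k$, that has the following property. Let $\mathcal G$ be any view, let $A\in\mathcal G$ satisfy $\mathbb E(r1_A)>0$, and put*
$$\Lambda=\mathbb E\left[\frac{1_A\,r_{\mathcal G}}{1+r_{\mathcal G}\,\mathbb E(w^{-1}\mid\mathcal G)}\right].$$
*For every number $R_0<\mathbb E(r1_A)/\Lambda$, there are integers $J_N$ such that every estimator of the coefficient of $z=1_A(x)\xi(u)$ has $R\ge R_0$.*

*This remains true if (2) is restricted to distributions under which the downstream model is correct, and if the model contains further $\mathcal G$-measurable features. For Algorithm 1, $w$ is the weight that it uses. For any sampler that ignores $v$, one can take $J_N=1$.*

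**Remark 1.** When $\mathcal G=\sigma(x)$, $\Lambda$ is the information of the log odds corrected likelihood in Theorem 4 of WZW. For a coarser view, $w$ is replaced by its conditional *harmonic* mean. Conditional means of inverse probabilities are familiar from efficiency theory for a fixed independent design (Robins, Rotnitzky and Zhao, 1994; Morikawa, Terada and Kim, 2022). Theorem 2 shows that one weight $w$ governs all views at once for an arbitrary sampler.

Define the *cost* of a family by
$$C(\mathfrak F)=\inf\{\mathbb Ew:\ w>0,\ \kappa(w,\mathfrak F)\le1\},\tag{3}$$
with $\inf\emptyset=\infty$. We call an integrable weight *feasible* if it meets the constraints in (3).

**Theorem 3.** *For every family $\mathfrak F$ and every budget $k$,*
$$R^*(\mathfrak F,k)=1+\frac{C(\mathfrak F)}{k}.$$
*If $w$ attains the infimum in (3), then Algorithm 1 with weight $kw/\mathbb Ew$, followed by IPW, is minimax.*

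Thus $C(\mathfrak F)$ is the number of negatives per positive needed to keep every downstream variance within twice its full data value. Jensen's inequality gives $C\ge1$. The single view $\sigma(x)$ has $C=1$, which recovers the ratio $1+1/k$. For any family containing $\sigma(x)$, uniform sampling has $\kappa=L/k$, so it costs $L$.

## 4 Optimal negative sampling probabilities for three families

One example is extremal for all three families. In the *funnel model* with parameters $q>1$ and $m\ge1$, $F$ is uniform on $[0,1]^m$ and
$$r(x)=\prod_{j=1}^m q\,1\{x_j\le1/q\},\qquad L=q^m.\tag{4}$$
In this model an event can occur only when $m$ independent conditions are all met.

### 4.1 Arbitrary features leave at most a factor of four

**Theorem 4.** *Let $F$ be atomless and let $\mathfrak F$ contain every two-cell view $\sigma(A)$. If $L=\infty$, then $C(\mathfrak F)=\infty$. Otherwise*
$$C(\mathfrak F)=\inf_{b>L}\ \mathbb E\left[\frac{b^2}{4(b-r)}\right],\qquad\text{and}\qquad \frac L4\le C(\mathfrak F)\le\frac{(1+\sqrt L)^2}{4}.$$
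*Each weight $b^2/\{4(b-r)\}$ with $b>L$ is feasible. The upper bound is attained when $r\in\{0,L\}$, in particular in the funnel model.*

The bound $C\ge L/4$ holds for each distribution separately. When $r$ is unbounded, as for a logistic model with normal features, no sampler that keeps $O(n)$ negatives has bounded risk over all downstream features.

**Remark 2.** The hard tasks are elementary. Suppose $r>0$. On the view $\sigma(A)$, the model with $z=(1,1_A,1_A\xi)^{\mathrm T}$ is a saturated logistic regression with three cells, so it cannot be misspecified. The set $A$ merges hard negatives with an equal mass of lightly sampled ones, as a hash collision might.

The set $A$ need not be tiny. Given $B$ with $0<F(B)\le1/2$, choose $B'\subset B^c$ of the same mass on which the mean of $w$ is at most $k/\{1-F(B)\}$. For $A=B\cup B'$, Jensen's inequality and Theorem 2 give the lower bound
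$$1+\frac{\{1-F(B)\}\,\mathbb E(r\mid B)}{4k}$$
for the worst-case risk on $\sigma(A)$.

### 4.2 Feature subsets in additive models

Suppose that $x_1,\dots,x_m$ are independent under $F$, and that $r=\prod_jr_j(x_j)$ with $\mathbb Er_j=1$. Each $x_j$ may be a block of features. Let $\mathfrak F$ consist of the $2^m$ views $\sigma(x_j:j\in S)$, for $S\subset\{1,\dots,m\}$.

**Theorem 5.** *There are thresholds $\varrho_j\in(0,1]$ with $\mathbb E\{1/\max(r_j,\varrho_j)\}=1$. The weight $w=\prod_j\max(r_j,\varrho_j)$ attains (3), and*
$$C(\mathfrak F)=\prod_{j=1}^m\mathbb E\max(r_j,\varrho_j)\le\sqrt L.$$
*In the funnel model $C(\mathfrak F)=\{2q/(q+1)\}^m$, which tends to $\sqrt L$ as $m\to\infty$ with $L$ fixed.*

**Remark 3.** Additivity cannot be dropped. Let $L\ge4$ be a power of two, let $F$ be uniform on $\{0,1\}^{L-1}$, and let $r$ be $L$ times the indicator of a Hamming code. Every point belongs to a pair of neighbors that contains exactly one codeword. This pair is a cell of a view that omits one feature, and $r_{\mathcal G}=L/2$ on it. Feasibility forces $w\ge L/4$ at both points. Thus leave-one-feature-out models already cost at least $L/4$.

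### 4.3 Nested models

Let $\mathfrak F$ be a finite chain $\mathcal G_0\subset\mathcal G_1\subset\dots\subset\mathcal G_m$, with $\mathcal G_0$ trivial. Examples are growing feature lists, or the layers of a feed-forward network read from output to input. No independence is assumed.

**Theorem 6.** *Let $r^*=\max_tr_{\mathcal G_t}$. Then*
$$\tfrac12\mathbb Er^*\le C(\mathfrak F)\le\mathbb Er^*\qquad\text{and}\qquad C(\mathfrak F)\le1+\tfrac12\log L.$$
*In the funnel model with $\mathcal G_t=\sigma(x_1,\dots,x_t)$, $C(\mathfrak F)=1+m(q-1)/(q+1)$, which tends to $1+\frac12\log L$ as $m\to\infty$ with $L$ fixed.*

Sampling in proportion to the largest odds predicted along the chain is therefore always within a factor of two of the optimal budget.

## 5 Practical considerations

**The lower threshold can be exactly optimal.** In their experiment on real data, WZW sample in proportion to the pilot probability, truncated from below, and find that a moderate threshold works best. Such thresholds are usually viewed as a safeguard, in the spirit of Hesterberg (1995). Theorem 5 with $m=1$, which needs no independence, gives them another role. If the sample must serve both a model that sees all of $x$ and a model that sees none of it, then $w\propto\max(r,\varrho)$ is minimax. The threshold solves $\mathbb E\{1/\max(r,\varrho)\}=1$, and it stays positive with a perfect pilot.

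**Proportional sampling can lose to uniform sampling.** In the setting of Theorem 4, let $L<\infty$ and $l=\operatorname{ess\,inf}r$. Merging equal masses on which $r$ is near $l$ and near $L$ gives
$$\kappa(kr,\mathfrak F)\ge\frac{(L+l)^2}{4kLl}.$$
This exceeds the uniform value $L/k$ whenever $l\le1/4$.

**The log odds correction does not carry over to coarser views.** Take $w=kr$, and fit constant odds $e^\alpha a$ on a cell $A$ with the offset $-\log\pi(x)$. The expected score, divided by $n$, tends to $\mathbb E\{1_A(r-a)kr/(kr+a)\}$. At the true value $a=\mathbb E(r\mid A)$, this is $F(A)$ times the conditional covariance of two increasing functions of $r$. It is positive unless $r$ is constant on $A$, so the estimating equation is biased.

**An approximate pilot suffices.** If $e^{-\delta}r\le\tilde r\le e^{\delta}r$, then replacing $r$ by $\tilde r$ changes $\kappa$ by a factor of at most $e^\delta$. A design that is optimal for $\tilde r$ has risk at most $1+e^{2\delta}C(\mathfrak F)/k$.

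## 6 Numerical illustration

Table 1 evaluates our formulas in the funnel model with $q=2$.

**Table 1.** Negatives per positive needed for a worst-case variance ratio of 2.

| $m$ | $L$ | Full view only | Nested | All subsets | All views | Uniform sampling |
|---|---|---|---|---|---|---|
| 4 | 16 | 1 | 2.33 | 3.16 | 6.25 | 16 |
| 6 | 64 | 1 | 3.00 | 5.62 | 20.25 | 64 |
| 10 | 1024 | 1 | 4.33 | 17.76 | 272.25 | 1024 |

The same example shows how much can be gained over a thresholded pilot. The probabilities of WZW have the form $\max\{p(x)a(x),\varrho\}$, where $p$ is the event probability and $a$ is an optional gradient factor. In the funnel model every such rule has a constant weight $w_0$ on $\{r=0\}$.

On the cell of $\mathcal G_{m-1}$ where the first $m-1$ conditions hold, $r$ has mean $L/2$ and vanishes on half of the mass. Feasibility therefore forces $w_0\ge L/4$. The full view forces $w\ge L$ on $\{r=L\}$. By Theorem 2, such a rule has worst-case risk at least $1+2^m/(4k)$ over the nested family, whatever the threshold and the estimator. The minimax risk is $1+(1+m/3)/k$.

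## 7 Conclusions, discussion, and limitations

The number of negatives needed for a shared sample is determined by the extremal problem (3). Its sharp growth in $L$ is logarithmic for nested models, a square root for subsets in additive models, and linear for arbitrary features. In the worst case over tasks, neither dependent sampling nor a different estimator improves on Algorithm 1 with IPW.

The results have four limitations.

1. They are asymptotic, and each downstream model is a logistic regression of fixed dimension on given features. Misspecification is covered only at the local scale $n^{-1/2}$.
2. The criterion protects every task on every view. A short list of coefficients named in advance can be much cheaper.
3. Against samplers that read $v$, the hard feature uses a hash that depends on $N$, and we do not bound $J_N$. This is how the proof expresses that a sampler cannot balance on a feature it does not know.
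4. The designs require $r$ and some of its conditional distributions. We have not studied their estimation or tested them on real data.

---

# Proofs

## S.1 Proof of Theorem 1

Assume $\kappa=\kappa(w,\mathcal G)<\infty$. Fix $T$ and any sequence $P\in\mathcal P_N(T)$. The expectations under $P$ and $P_N$ of a nonnegative function of one record differ by a factor $1+O(n^{-1/2})$. Note that
$$N(1-\varepsilon)=ne^{-\alpha},\qquad\text{and}\qquad 1/\pi\le1+e^{-\alpha}/w\ \text{ for negatives}.$$

Let $p(\theta)$ be the event probability under (1), let $p=p(0)$, and let $\phi(\theta)=p(\theta)\{1-p(\theta)\}$. Put $\omega_i=1\{i\in\mathcal S\}/\pi_i$, which has conditional mean one given the record. By Taylor's formula, the increment of the IPW objective from $0$ to $h/\sqrt n$ is
$$\Gamma(h)=h^{\mathrm T}W-\sum_i\omega_iD_i,$$
where
$$W=\frac1{\sqrt n}\sum_i\omega_i(y_i-p_i)z_i,\qquad D_i=\frac{(h^{\mathrm T}z_i)^2}{n}\int_0^1(1-t)\,\phi_i(th/\sqrt n)\,dt.$$

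*The quadratic term.* Under $P_N$, the positives contribute
$$\mathbb E\left\{r_{\mathcal G}(h^{\mathrm T}z)^2\int_0^1(1-t)\phi\,dt\right\}\to0$$
to the mean of $\sum\omega_iD_i$, by dominated convergence. The negatives contribute
$$\mathbb E\left\{(h^{\mathrm T}z)^2\int_0^1(1-t)e^{-\alpha}\phi\,dt\right\}\to\tfrac12h^{\mathrm T}Mh.$$
Here we used $e^{-\alpha}\phi\to r_{\mathcal G}$, and $e^{-\alpha}\phi\le r_{\mathcal G}e^{\eta\|z\|/2}$ for large $N$.

The same bound shows that the contribution of $\{\|z\|>K\}$ has arbitrarily small mean when $K$ is large. On $\{\|z\|\le K\}$ we have $D\le C_Kn^{-1}\min(1,e^\alpha r_{\mathcal G})$. The variance of the negatives' contribution from this set is therefore at most a constant times
$$n^{-1}\{\mathbb Er_{\mathcal G}+\mathbb E(r_{\mathcal G}^2/w)\}\le(1+\kappa)/n\to0.$$
Thus, under $P$, the sum $\sum\omega_iD_i$ tends to $h^{\mathrm T}Mh/2$ in probability, and its mean has the same limit.

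*The linear term.* Since $\mathbb E_{P_N}W=0$, we have $\|\mathbb E_PW\|\le2T\,\mathbb E(r_{\mathcal G}\|z\|)$. For any vector $a$,
$$\operatorname{Var}_P(a^{\mathrm T}W)\le\{1+o(1)\}\,\mathbb E\left[\left(r_{\mathcal G}+r_{\mathcal G}p+\frac{r_{\mathcal G}^2}{w}\right)(a^{\mathrm T}z)^2\right]\le(1+\kappa)\,a^{\mathrm T}Ma+o(1).\tag{S.1}$$
The last step conditions on $\mathcal G$ and $u$, and uses $p\to0$.

*Conclusion.* The Basic Corollary of Hjort and Pollard (2011) states the following. If concave random functions equal $h^{\mathrm T}W-h^{\mathrm T}Mh/2+o_P(1)$ for each $h$, with $W=O_P(1)$ and $M$ positive definite, then their maximizers equal $M^{-1}W+o_P(1)$.

Apply this to $\Gamma$ and to $\mathbb E_P\Gamma$. The latter is finite on any fixed ball for large $N$, and its maximizer is $\sqrt n\,\theta(P)$. We obtain
$$\sqrt n\{\hat\theta-\theta(P)\}=M^{-1}(W-\mathbb E_PW)+o_P(1).$$
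The loss in (2) is a bounded Lipschitz function of this vector, so (S.1) with $a=M^{-1}c$ completes the proof. ∎

## S.2 Proof of Theorem 2

**Step 1: the weight.** Define $w_N\ge0$ by
$$\mathbb E_{P_N}\sum_{i\in\mathcal S}(1-y_i)1_B(x_i)=n\,\mathbb E(w_N1_B)\quad\text{for all measurable }B.$$
The left side is at most $NF(B)$, so this density exists, and $\mathbb Ew_N\le k$.

The theorem of Komlós (1967) says that a sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely. Let $\bar w_j$ be these means and let $w$ be their limit. Fatou's lemma gives $\mathbb Ew\le k$. For Algorithm 1, $w_N$ is the weight of the algorithm truncated at $e^{-\alpha}$, so the limit is that weight.

**Step 2: a direction with little information.** Fix $\mathcal G$, $A$ and $R_0>0$, and write $\mu=\mathbb E(r1_A)$. Choose $\Lambda'>\Lambda$ and $T_0$ such that
$$R_0<\frac{\mu}{\Lambda'+10/T_0^2}.$$
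For a bounded function $s(x)$ that vanishes off $A$, put $\bar s=\mathbb E(s\mid\mathcal G)$ and
$$I(w,s)=\mathbb E\{r_{\mathcal G}(1_A-\bar s)^2\}+\mathbb E(ws^2).$$
For $\delta>0$, let $w'=w+\delta(1+r_{\mathcal G})$ and $H=\mathbb E(1/w'\mid\mathcal G)$, and take
$$s=\frac{1_Ar_{\mathcal G}}{w'(1+r_{\mathcal G}H)}\le\frac1\delta .$$
Then
$$1_A-\bar s=\frac{1_A}{1+r_{\mathcal G}H},\qquad \mathbb E(ws^2\mid\mathcal G)\le\frac{1_Ar_{\mathcal G}^2H}{(1+r_{\mathcal G}H)^2}.$$
Hence $I(w,s)\le\mathbb E\{1_Ar_{\mathcal G}/(1+r_{\mathcal G}H)\}$, and this bound decreases to $\Lambda$ as $\delta\downarrow0$. Fix $\delta$ so that $I(w,s)<\Lambda'$.

Now replace $s$ by $s1\{\sup_j\bar w_j\le K\}$. For large $K$ we still have $I(w,s)<\Lambda'$, by dominated convergence. For this new $s$, bounded convergence gives $I(\bar w_j,s)\to I(w,s)$. Since $I$ is affine in its first argument,
$$I(w_N,s)<\Lambda'\quad\text{for infinitely many }N.\tag{S.2}$$
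We consider only these $N$ from now on.

**Step 3: correctly specified alternatives.** Let $J$ be a positive integer and write $\xi=\xi(Jv\bmod1)$. For $|t|\le T_0$ and $\tau=t/\sqrt n$, define distributions $P_t$ and $Q_t$ by
$$\frac{dP_t}{dP_N}\propto(1-y)(1-\tau\xi s)+y(1-\tau\xi\bar s)e^{\tau\xi1_A},$$
$$\frac{dQ_t}{dP_N}=1+\tau\xi\sigma,\qquad\text{where }\ \sigma=y(1_A-\bar s)-(1-y)s.$$
Both densities are positive for large $N$. Also $P_t\in\mathcal P_N(T)$ for a constant $T$, which we take to be at least $4\mu T_0^2$.

Under $P_t$, the odds given $\mathcal G$ and $v$ are
$$e^\alpha\,\frac{r_{\mathcal G}(1-\tau\xi\bar s)e^{\tau\xi1_A}}{1-\tau\xi\bar s}=e^\alpha r_{\mathcal G}e^{\tau z}.$$
So the model is exactly correct, and the coefficient of $z$ is $\tau$. Any further $\mathcal G$-measurable features have coefficient $0$, and their cross terms with $z$ in $M$ vanish because $\mathbb E\xi=0$. In either case $c^{\mathrm T}M^{-1}c=1/\mu$.

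The two densities differ by $O\{(y+\varepsilon)/n\}$, so their squared Hellinger distance is $O(\varepsilon/n^2)$. For the $N$-fold products it is $O(1/n)$, uniformly in $t$ and $J$. As the loss is bounded, we may compute it under $Q_t$ instead of $P_t$, with an error of $o(1)$.

Let $\hat t$ be $\sqrt n\hat\gamma$ clipped to $[-T_0,T_0]$. The loss in (2) is at least $\mu(\hat t-t)^2$. It remains to bound the Bayes risk of $\hat t$ under $Q_t$, for the prior density $\lambda(t)=T_0^{-1}\cos^2\{\pi t/(2T_0)\}$.

**Step 4: reading $v$ does not help the sampler.** Fix $N$ and let $J\to\infty$. Write $\xi_i=\xi(Jv_i\bmod1)$. For every nonempty index set $B$ and every integrable function $f$ of finitely many of the $v_i$,
$$\int f\prod_{i\in B}\xi_i\,dv\to0.\tag{S.3}$$
This is immediate for indicators of boxes, and it extends to all $f$ by density in $L^1$.

The estimator observes $O=(\mathcal S,(x_i,y_i)_{i\le N},(v_i)_{i\in\mathcal S})$. The law of $O$ under $P_N$ does not depend on $J$. Its likelihood ratio under $Q_t$ is
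$$Z_t=Z_t^\circ\ \mathbb E_{P_N}\Big\{\prod_{i\notin\mathcal S}(1+\tau\xi_i\sigma_i)\Bigm|O\Big\},\qquad Z_t^\circ=\prod_{i\in\mathcal S}(1+\tau\xi_i\sigma_i).$$
Given $O$, the discarded $v_i$ have a Lebesgue density, proportional to the probability of selecting $\mathcal S$. Expand the product over $i\notin\mathcal S$ and apply (S.3) to each nonconstant term. Bounded convergence gives $\sup_t\mathbb E_{P_N}|Z_t-Z_t^\circ|\to0$.

Uniformly over estimators, the Bayes risk is therefore at least $\mathbb E_{P_N}\Phi-o(1)$ as $J\to\infty$, where
$$\Phi=\min_{|a|\le T_0}\int Z_t^\circ\,(a-t)^2\lambda(t)\,dt.$$
The variable $\Phi$ is a bounded function of $(\mathcal S,(x_i,y_i)_i)$ and of the signs $\xi_i$. Write it as a multilinear polynomial in the signs. By (S.3), each nonconstant term has expectation tending to zero.

Thus $\mathbb E_{P_N}\Phi$ tends to the Bayes risk of the following experiment. First $(\mathcal S,(x_i,y_i)_i)$ is drawn under $P_N$. Then independent signs are observed for $i\in\mathcal S$, with $\Pr(\xi_i=\pm1)=(1\pm\tau\sigma_i)/2$.

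Choose $J_N$ so large that the total error in this step is below $1/N$. If the sampler ignores $v$, there is no error even for $J_N=1$.

**Step 5: the information bound.** In the experiment of Step 4, the Fisher information for $t$ is
$$\frac1n\,\mathbb E_{P_N}\sum_{i\in\mathcal S}\frac{\sigma_i^2}{1-\tau^2\sigma_i^2}\le\{1+o(1)\}\,I(w_N,s)\le\Lambda'+o(1),$$
uniformly in $|t|\le T_0$, by (S.2).

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error from below by the reciprocal of the sum of the average Fisher information and the information of the prior. The latter is $\pi^2/T_0^2<10/T_0^2$. Hence $R\ge\mu/(\Lambda'+10/T_0^2)>R_0$. ∎

## S.3 Proof of Theorem 3

If $w$ is feasible, then $\kappa(kw/\mathbb Ew,\mathfrak F)\le\mathbb Ew/k$. Theorem 1 gives $R^*\le1+C(\mathfrak F)/k$.

Conversely, take a sampler whose worst-case risk, with the best estimator for each task, is $1+\gamma<\infty$. Let $w$ be its weight from Theorem 2. Since $\Lambda\le\mathbb E(r1_A)$, we have $\gamma\ge0$. For every $\mathcal G\in\mathfrak F$ and every $A\in\mathcal G$, Theorem 2 gives
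$$\mathbb E\left[\frac{1_Ar_{\mathcal G}}{1+r_{\mathcal G}\mathbb E(w^{-1}\mid\mathcal G)}\right]\ge\frac{\mathbb E(1_Ar_{\mathcal G})}{1+\gamma}.$$
Taking $A=\{r_{\mathcal G}\mathbb E(w^{-1}\mid\mathcal G)>\gamma\}$ shows that this set is null. So $\kappa(w,\mathfrak F)\le\gamma$, and $(\gamma+\delta)(w+\delta)$ is feasible for every $\delta>0$. Letting $\delta\downarrow0$ gives $C(\mathfrak F)\le\gamma k$. ∎

## S.4 Proof of Theorem 4

For $b>L$, the weight $w=b^2/\{4(b-r)\}$ is feasible, because for every view
$$r_{\mathcal G}\,\mathbb E(w^{-1}\mid\mathcal G)=4r_{\mathcal G}(b-r_{\mathcal G})/b^2\le1.$$

Conversely, let $w$ be feasible. Then
$$\mathbb E(r\mid A)\,\mathbb E(w^{-1}\mid A)\le1\quad\text{whenever }F(A)>0.\tag{S.4}$$
Let $K\subset[0,\infty)^2$ be the support of the law of $(r,1/w)$. Take finitely many points of $K$ and convex coefficients for them. Since $F$ is atomless, the preimages of small disjoint neighborhoods of these points contain subsets with masses proportional to the coefficients. Apply (S.4) to the union of these subsets, and shrink the neighborhoods. It follows that the convex hull of $K$ is disjoint from the convex set
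$$\mathcal H=\{(a_1,a_2):a_1>0,\ a_1a_2>1\}.$$

A line separates the two sets. Thus there is $(\lambda_1,\lambda_2)\ne0$ such that, almost surely,
$$\lambda_1r+\lambda_2/w\le\inf_{\mathcal H}(\lambda_1a_1+\lambda_2a_2).$$
The infimum is finite only if $\lambda_1,\lambda_2\ge0$, and it then equals $2\sqrt{\lambda_1\lambda_2}$. Neither coefficient can vanish, because $\mathbb Er=1$ and $1/w>0$. With $b=2\sqrt{\lambda_2/\lambda_1}$, the inequality reads
$$1/w\le4(b-r)/b^2.$$
Therefore $r<b$ almost surely, which is impossible if $L=\infty$. If $L<\infty$, then $b\ge L$ and $\mathbb Ew\ge\mathbb E[b^2/\{4(b-r)\}]$. The case $b=L$ is the limit of $b\downarrow L$, by monotone convergence. This proves the formula for $C$.

Since $b^2/\{4(b-r)\}\ge b/4$, we get $C\ge L/4$. Convexity on $[0,L]$ and $\mathbb Er=1$ give
$$\mathbb E\frac1{b-r}\le\frac{1-1/L}{b}+\frac{1/L}{b-L},$$
with equality when $r\in\{0,L\}$. For $b=L+a$, the right side multiplied by $b^2/4$ equals $(L+1+a+L/a)/4$. Its minimum is $(1+\sqrt L)^2/4$, attained at $a=\sqrt L$. ∎

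## S.5 Proof of Theorem 5

We first record a criterion for optimality.

**Lemma S.1.** *Let $w_*$ be feasible. Suppose that $w_*^2=\sum_jg_j$ is a finite sum in which each $g_j\ge0$ is measurable for a view $\mathcal G_j\in\mathfrak F$, and that $r_{\mathcal G_j}\mathbb E(w_*^{-1}\mid\mathcal G_j)=1$ on $\{g_j>0\}$. Then $C(\mathfrak F)=\mathbb Ew_*$.*

*Proof.* For feasible $w$, conditioning on $\mathcal G_j$ gives $\mathbb E(g_j/w)\le\mathbb E(g_j/w_*)$. Summing over $j$ gives $\mathbb E(w_*^2/w)\le\mathbb Ew_*$. By the Cauchy–Schwarz inequality,
$$(\mathbb Ew_*)^2\le\mathbb Ew\;\mathbb E(w_*^2/w)\le\mathbb Ew\;\mathbb Ew_*.\qquad∎$$

*The thresholds.* The function $\varrho\mapsto\mathbb E\{1/\max(r_j,\varrho)\}$ is continuous and is at most $1$ at $\varrho=1$. As $\varrho\downarrow0$ it tends to $\mathbb E(1/r_j)$, which exceeds $1$ unless $r_j\equiv1$. In the exceptional case take $\varrho_j=1$. So the thresholds exist.

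*Optimality.* Let $w_*=\prod_j\max(r_j,\varrho_j)$. For the view indexed by $S$, independence gives
$$r_{\mathcal G}\,\mathbb E(w_*^{-1}\mid\mathcal G)=\prod_{j\in S}\frac{r_j}{\max(r_j,\varrho_j)}\le1,$$
with equality when $r_j>\varrho_j$ for all $j\in S$. Moreover,
$$w_*^2=\sum_S\ \prod_{j\in S}(r_j^2-\varrho_j^2)_+\prod_{j\notin S}\varrho_j^2.$$
Lemma S.1 yields the formula for $C$.

*The bound $\sqrt L$.* Assume $L<\infty$. Let $L_j=\operatorname{ess\,sup}r_j$, so that $L=\prod_jL_j$, and put $w_j=L_j(1+r_j)/(1+L_j)$. Then $w_j\ge r_j$. Convexity on $[0,L_j]$ gives $\mathbb E\{1/(1+r_j)\}\le L_j/(1+L_j)$, so $\mathbb E(1/w_j)\le1$. Hence $\prod_jw_j$ is feasible, and
$$C\le\prod_j\frac{2L_j}{1+L_j}\le\prod_j\sqrt{L_j}=\sqrt L.$$

*The funnel model.* Here $\varrho_j=q/(q+1)$, and
$$\mathbb E\max(r_j,\varrho_j)=\frac{2q}{q+1}=\frac{\sqrt q}{\cosh(\frac12\log q)}.$$
With $q=L^{1/m}$, the $m$-th power tends to $\sqrt L$. ∎

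## S.6 Proof of Theorem 6

Write $X_t=r_{\mathcal G_t}$. This is a martingale with $X_0=1$.

*Comparison with $\mathbb Er^*$.* The weight $r^*\ge1$ is feasible, since $r^*\ge X_t$ for every $t$. For the converse we follow the usual proof of Doob's inequality. Let $w$ be feasible. Conditioning at the first time that $X_t>a$ gives
$$\mathbb E(w^{-1};\,r^*>a)\le F(r^*>a)/a.$$
Multiplying by $2a$ and integrating over $a>0$ gives $\mathbb E\{(r^*)^2/w\}\le2\mathbb Er^*$. The Cauchy–Schwarz inequality then gives $\mathbb Er^*\le2\mathbb Ew$.

*The bound $1+\frac12\log L$.* Assume $L<\infty$. For $0\le a\le L$ and $1\le b\le L$, define
$$U(a,b)=\frac{2b-a}{b^2},\qquad V(a,b)=b+a\log\frac Lb.$$
These are functions of the type introduced by Azéma and Yor (1979). Both are affine in $a$, and
$$aU(a,b)\le1,\qquad \partial_bV=1-\frac ab,\qquad\partial_bU=-\frac2{b^2}\Big(1-\frac ab\Big).$$
We construct an adapted sequence $B_t$, with $B_0=1$ and $\max(B_{t-1},X_t)\le B_t\le L$, such that $U(X_t,B_t)$ is a martingale and $V(X_t,B_t)$ is a supermartingale.

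Work conditionally on $\mathcal G_{t-1}$, and write $a=X_{t-1}$, $b=B_{t-1}\ge a$ and $X=X_t$. The function
$$\psi(\beta)=\mathbb E\,U\{X,\max(\beta,X)\}$$
is continuous on $[b,L]$. When $X>b$ we have $U(X,X)=1/X\ge U(X,b)$, so $\psi(b)\ge U(a,b)$. Since $a\le b$, we also have $\psi(L)=U(a,L)\le U(a,b)$. Let $\beta$ be the smallest solution of $\psi(\beta)=U(a,b)$, which is $\mathcal G_{t-1}$-measurable. Setting $B_t=\max(\beta,X)$ gives the martingale property for $U$.

For $V$, define
$$G(\zeta)=\mathbb E\big[(1-X/\zeta)\,1\{\zeta<B_t\}\big],\qquad b<\zeta<L.$$
If $\zeta<\beta$, then $G(\zeta)=1-a/\zeta\ge0$. If $\zeta>\beta$, then $\zeta<B_t$ means $\zeta<X$, so $G(\zeta)\le0$. The martingale property for $U$ says that $\int_b^LG(\zeta)\zeta^{-2}\,d\zeta=0$. Consequently
$$\mathbb EV(X,B_t)-V(a,b)=\int_b^LG(\zeta)\,d\zeta=\int_b^LG(\zeta)\Big(1-\frac{\beta^2}{\zeta^2}\Big)d\zeta\le0.$$
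This completes the construction.

Take $w=1/U(X_m,B_m)$. It is feasible, because $X_t\,\mathbb E(w^{-1}\mid\mathcal G_t)=X_tU(X_t,B_t)\le1$. For $0\le a\le b\le L$ we have $b^2/(2b-a)\le(a+b)/2$ and $b\le V(a,b)$. Therefore
$$\mathbb Ew\le\tfrac12\{1+\mathbb EV(X_m,B_m)\}\le\tfrac12\{1+V(1,1)\}=1+\tfrac12\log L.$$

*The funnel model.* Let $A_t=\{x_1,\dots,x_t\le1/q\}$, with $A_0$ the whole space, so that $X_t=q^t1_{A_t}$. Set
$$w_*=\frac{q^{t+1}}{q+1}\ \text{ on }A_t\setminus A_{t+1}\ \ (0\le t<m),\qquad w_*=q^m\ \text{ on }A_m.$$
Then
$$\mathbb E(1_{A_t}/w_*)=\sum_{j=t}^{m-1}q^{-2j}(1-q^{-2})+q^{-2m}=q^{-2t}.$$
On $A_t$ the weight $w_*$ depends only on $x_{t+1},\dots,x_m$, so $X_t\mathbb E(w_*^{-1}\mid\mathcal G_t)=1_{A_t}$. The values of $w_*$ increase along the nested sets $A_t$. Hence $w_*^2$ is a nonnegative combination of their indicators, and Lemma S.1 gives
$$C=\mathbb Ew_*=1+m\,\frac{q-1}{q+1}=1+m\tanh\frac{\log L}{2m}.$$
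This tends to $1+\frac12\log L$ as $m\to\infty$. ∎
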